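# Well-conditioned quasi feedback forms for differential-algebraic systems of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi feedback forms of Berger, Ilchmann and Trenn split a real system $E\dot x=Ax+Bu$ into a controllable part, an uncontrollable ordinary differential equation, and a part with only the zero solution. This splitting can be arbitrarily ill conditioned. We prove that a small change of the data removes the defect, uniformly in the size of the system. Every system of norm at most one is within spectral distance $\varepsilon$ of a real system for which the decoupling transformations, the inverse margins in all rank conditions, and the lengths of the augmented Wong sequences are bounded by a fixed power of $1/\varepsilon$. The bounds do not depend on the numbers of equations, states or inputs. The change preserves $\ker E$ and the normal rank of the augmented pencil, but in general not the block sizes or the index. The triangular form is produced by a randomized polynomial-time algorithm in exact arithmetic, while the decoupling is an existence result. For the canonical feedback form, transformations of norm $\exp(c\varepsilon^{-2})$ can be unavoidable.

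**Keywords:** differential-algebraic systems, feedback forms, Wong sequences, distance to uncontrollability, dimension-free bounds.

## 1 Introduction

This paper concerns control systems
$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{\ell\times n},\quad B\in\mathbb R^{\ell\times m}.$$
We write $[E,A,B]\in\Sigma_{\ell,n,m}$ and call $s[E,0]-[A,B]$ the augmented pencil. No regularity is assumed.

Loiseau, Özçaldiran, Malabre and Karcanias [14] classified these systems under proportional feedback by a canonical form, the P-feedback form (PFF). Berger, Ilchmann and Trenn [4] introduced the coarser quasi P-feedback form (QPFF), which is obtained from the augmented Wong sequences. They observe that the underlying rank decisions are numerically unstable, and they leave open whether the approach is useful for large systems [4, Rem. 3.17].

Three things can go wrong. The Wong sequences may need $n$ steps, the rank conditions of the form may hold only barely, and the transformations may be huge. Our main result, Theorem 3.4, removes all three by a real perturbation of relative size $\varepsilon$, with bounds that are polynomial in $1/\varepsilon$ and independent of $\ell,n,m$. Theorem 3.7 shows that the PFF admits no such bounds. This gives a quantitative reason to prefer quasi forms.

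The numerical treatment of these structures goes back to the staircase algorithms of Van Dooren [18] and Paige [15]. The conditioning of a given decomposition is analysed in [8], failures of the staircase algorithm in [9], and transformations to Brunovský form in [19]. The closest earlier results concern the question of Davies [7] on well-conditioned diagonalization of a nearby square matrix. Banks, Kulkarni, Mukherjee and Srivastava [3] obtained the eigenvector condition number $O(n^{3/2}/\varepsilon)$. Real perturbations are treated in [2, 13] and deterministic ones in [6]. These bounds grow with $n$. Moreover, a generic perturbation does not help in our setting, since it makes a single-input system with $E=I$ controllable and so forces $n$ Wong steps.

In Section 2 we shorten the Wong sequences by repeatedly creating eigenvalues of high geometric multiplicity. In Section 3 we decouple the blocks by a variational argument and prove both theorems. Section 4 treats derivative feedback. The Gaussian estimates are collected in the Appendix.

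Throughout, $\|\cdot\|$ is the spectral norm and all distances refer to it. We write $\sigma_j(M)$ for the $j$-th largest singular value, with $\sigma_0=\infty$. Void blocks are allowed. The letters $C,c$ denote positive absolute constants which may change from line to line.

## 2 Augmented Wong sequences

**Definition 2.1** (Augmented Wong sequences [4]). For $[E,A,B]\in\Sigma_{\ell,n,m}$ set
$$\mathcal V^0=\mathbb R^n,\quad \mathcal V^{i+1}=A^{-1}(E\mathcal V^i+\operatorname{im}B),\qquad \mathcal W^0=\{0\},\quad \mathcal W^{i+1}=E^{-1}(A\mathcal W^i+\operatorname{im}B),$$
where inverses denote preimages. The Wong sequences of a pencil $sE-A$ are those of $[E,A,0]$.

In this section $E=I$. Then $\mathcal W^i=\operatorname{im}[B,AB,\dots,A^{i-1}B]$, and the limit is the reachable space of $(A,B)$. For $A\in\mathbb R^{r\times r}$ we use the distance to uncontrollability [10],
$$\mu(A,B)=\min_{\lambda\in\mathbb C}\sigma_r[\lambda I-A,\;B].$$
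It is positively homogeneous and $1$-Lipschitz in $[A,B]$.

**Lemma 2.2** (Reduction step). *There is $h_0>0$ with the following property. Let $A\in\mathbb R^{n\times n}$ with $\|A\|\le2$, let $B\in\mathbb R^{n\times q}$ with $q\ge1$, and suppose $h:=(q/n)^{1/3}\le h_0$. Then there is a real $A'$ with $\|A'-A\|\le Ch^{1/10}$ such that the reachable space of $(A',B)$ has dimension at most $\frac{399}{400}n$.*

*Proof.* We take $h_0$ as small as the estimates require.

*Step 1: We bound products of small singular values from below.* Partition $\{|z|\le3,\ \operatorname{Im}z\ge0\}$ into at most $Ch^{-2}$ cells, each within distance $h$ of one of its points $\zeta$, called its centre. Let $X=A+hG/\sqrt n$, where $G$ has independent real standard Gaussian entries. Write $\pi_d$ for the product of the $d$ smallest singular values.

For $q\le d\le n$ we have $n/d\le h^{-3}$. Lemma A.2 and Markov's inequality give
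$$\mathbb P\big(\pi_d(X-\zeta I)<h^{16d}\big)\le(Ch^{15/4})^d.$$
Sum over all $d$ and all centres. With probability at least $1/2$ we have $\|X-A\|\le Ch\le1$ and
$$\pi_d(X-\zeta I)\ge h^{16d}\qquad\text{for all centres }\zeta\text{ and all }q\le d\le n.\tag{2.1}$$
Fix such an $X$.

*Step 2: We find approximate eigenvectors in the Schur blocks.* Bring $X$ into real Schur form, with one diagonal block $Z$ for the eigenvalues in each cell and its mirror image. Let $Z$ have order $n_Z$ and let $\zeta$ be the centre of its cell. At least half of the eigenvalues of $Z$ are within $h$ of $\zeta$, so
$$|\det(Z-\zeta I)|\le(6h)^{n_Z/2}.\tag{2.2}$$

Call $Z$ large if $n_Z\ge200q$. In that case $d=\lceil n_Z/100\rceil$ satisfies $2q\le d\le0.015\,n_Z$. Since $(Z-\zeta I)^{-1}$ is a diagonal block of $(X-\zeta I)^{-1}$, (2.1) gives $\pi_d(Z-\zeta I)\ge h^{0.24n_Z}$. If the $d$-th smallest singular value of $Z-\zeta I$ exceeded $h^{1/5}$, the determinant would have modulus at least $h^{0.44n_Z}$, contradicting (2.2). Hence there is $V\in\mathbb C^{n_Z\times d}$ with orthonormal columns such that $R=(Z-\zeta I)V$ has norm at most $h^{1/5}$.

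*Step 3: We give each large block an eigenvalue of geometric multiplicity at least $d$.* If $\operatorname{Im}\zeta\le h^{1/10}$, the real matrix $Z-(\operatorname{Re}\zeta)I$ has $d$ singular values of size at most $2h^{1/10}$. We replace them by zero.

Otherwise, let $w=Vx+\overline Vy$ with $x,y\in\mathbb C^d$. Then
$$(Z-\bar\zeta I)w=(\zeta-\bar\zeta)Vx+Rx+\overline Ry,$$
and so $6\|w\|\ge2h^{1/10}\|x\|-h^{1/5}(\|x\|+\|y\|)$. The same holds with $x$ and $y$ exchanged. Adding the two inequalities yields $\sigma_{2d}[V,\overline V]\ge h^{1/10}/12$. With $^+$ denoting the pseudoinverse, the matrix
$$\Gamma=-[R,\overline R]\,[V,\overline V]^+$$
is real, has norm at most $24h^{1/10}$, and satisfies $(Z+\Gamma)V=\zeta V$. We replace $Z$ by $Z+\Gamma$.

Call the resulting matrix $A'$. The changes are block diagonal, so $\|A'-A\|\le Ch^{1/10}$.

*Step 4: We count dimensions.* The reachable space $\mathcal R$ of $(A',B)$ is an $\mathbb R[s]$-module generated by $q$ elements. Since $\mathbb R[s]$ is a principal ideal domain, the same is true of all its subquotients. Intersect $\mathcal R$ with the Schur flag. Each successive quotient is an invariant subspace of the corresponding diagonal block and is generated by $q$ vectors.

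In a large block these generators are annihilated by at least $d-q$ independent left eigenvectors. The invariant subspace therefore has codimension at least $d-q\ge n_Z/200$. The other blocks have total order at most $Cqh^{-2}=Chn\le n/2$. Thus $\operatorname{codim}\mathcal R\ge n/400$. ∎

Once the number of states per input is bounded, a generic perturbation does help.

**Lemma 2.3** (Creating a margin). *Let $A\in\mathbb R^{r\times r}$ and $B\in\mathbb R^{r\times q}$ with $\|[A,B]\|\le1$ and $1\le r\le kq$, where $k\ge1$. For $0<\varepsilon\le1/2$ there is a real $[\tilde A,\tilde B]$ within $\varepsilon$ of $[A,B]$ with $\mu(\tilde A,\tilde B)\ge c(\varepsilon/k)^{12}$.*

*Proof.* Put $N=r+q$ and $J=[I_r,0]\in\mathbb R^{r\times N}$. Let $\Gamma_i=c\varepsilon G_i/\sqrt N$, where $G_1,G_2$ are independent real standard Gaussian $r\times N$ matrices. For small $c$, both $\|\Gamma_i\|$ are at most $\varepsilon/4$ except with probability $1/12$. In that case
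$$M(z)=z(J+\Gamma_1)-([A,B]+\Gamma_2)$$
is $2$-Lipschitz in $z$.

Take a $w$-net of $[-3,3]$. By Lemma A.3(a), the probability that $\sigma_r(M(z))\le5w$ at some net point is at most $Cw^{-1}(kw/\varepsilon)^{3/2}$. This is at most $1/12$ for $w=c(\varepsilon/k)^3$. Outside these events, $\sigma_r(M(z))\ge w$ whenever $|z|\le3$ and $|\operatorname{Im}z|\le w$.

Now let $|z|\le3$ and $|\operatorname{Im}z|\ge w$. Each entry of $zG_1-G_2$, viewed in $\mathbb R^2$, has a covariance matrix with determinant $(\operatorname{Im}z)^2$ and trace at most $10$. In distribution it is therefore the sum of $\frac w4(g+ig')$, with independent standard $g,g'$, and an independent Gaussian variable. Condition on the latter and apply Lemma A.3(b) on a $\delta$-net of this region. The probability that $\sigma_r(M(z))\le3\delta$ at some net point is at most $C\delta^{-2}(k\delta/(w\varepsilon))^3$. This is at most $1/12$ for $\delta=c(w\varepsilon/k)^3$.

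With probability at least $3/4$, then, $\sigma_r(M(z))\ge\delta$ for all $|z|\le3$. Put
$$Q=I+J^\top\Gamma_1,\qquad[\tilde A,\tilde B]=([A,B]+\Gamma_2)Q^{-1}.$$
This pair is within $\varepsilon$ of $[A,B]$, and $M(z)Q^{-1}=[zI-\tilde A,-\tilde B]$. The required bound follows for $|z|\le3$. For $|z|>3$ it follows from $\|\tilde A\|\le3/2$. ∎

**Proposition 2.4** (Kalman decomposition with margin). *Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times q}$, $\|[A,B]\|\le1$ and $0<\varepsilon\le1/2$. There are a real $[\tilde A,\tilde B]$ within $\varepsilon$ of $[A,B]$ and an orthogonal $U$ such that*
$$U^\top\tilde AU=\begin{bmatrix}A_1&*\\0&*\end{bmatrix},\qquad U^\top\tilde B=\begin{bmatrix}B_1\\0\end{bmatrix},$$
*where $A_1$ has order at most $C\varepsilon^{-30}q$ and $\mu(A_1,B_1)\ge\varepsilon^C$.*

*Proof.* For $q=0$ take $A_1$ void. Otherwise let $k=\lceil C_1\varepsilon^{-30}\rceil$ with $C_1$ large. While the current order $n_j$ exceeds $kq$, apply Lemma 2.2 and restrict to the new reachable space, using an orthonormal basis. Extend each perturbation by zero on the orthogonal complement of the space on which it acts.

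The orders $n_j$ decrease geometrically and all exceed $kq$. At every stage the total change is therefore at most
$$C\sum_j(q/n_j)^{1/30}\le Ck^{-1/30}\le\varepsilon/2.$$
In particular, the hypotheses of Lemma 2.2 persist. We end with an invariant subspace of dimension at most $kq$ which contains $\operatorname{im}B$. If it is nonzero, apply Lemma 2.3 to one half of the restricted pair, with $\varepsilon/4$ in place of $\varepsilon$. ∎

**Remark 2.5.** The constants do not depend on $n$, but finite dimensionality is essential. For the unilateral shift $A$, every finite-rank orthogonal projection $P$ with $Pe_1=e_1$ satisfies $\|(I-P)AP\|=1$ [11]. Proposition 2.4 may be viewed as a uniform, quantitative counterpart for matrices of the quasitriangularity studied in [1, 11].

## 3 P-feedback forms

### 3.1 Cost and margin

A *P-feedback transformation* consists of real matrices $S,T,V,F$, the first three invertible. It maps $[E,A,B]$ to $[SET,\,S(AT+BF),\,SBV]$. Its *cost* is the largest of the norms of $S^{\pm1},T^{\pm1},V^{\pm1},F$.

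The transformation multiplies the augmented pencil by $S$ from the left and by $\begin{bmatrix}T&0\\F&V\end{bmatrix}$ from the right. These right factors are exactly the invertible matrices which map $\mathcal U=\{0\}\times\mathbb R^m$ onto itself.

**Definition 3.1** (QPFF with margin). A system is in *QPFF with margin* $\delta>0$ if it has the form
$$\left[\begin{bmatrix}E_{11}&E_{12}&E_{13}\\0&E_{22}&E_{23}\\0&0&E_{33}\end{bmatrix},\begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\begin{bmatrix}B_{11}&0&B_{13}\\0&0&0\\0&0&B_{33}\end{bmatrix}\right]$$
with block sizes $\ell_i,n_i,m_i$, and for all $\lambda\in\mathbb C$:

1. $\sigma_{\ell_1}(E_{11})$, $\sigma_{m_1}(B_{11})$ and $\sigma_{\ell_1}[\lambda E_{11}-A_{11},B_{11}]$ are at least $\delta$;
2. $\ell_2=n_2$ and $\sigma_{n_2}(E_{22})\ge\delta$;
3. $\sigma_{n_3+m_3}[\lambda E_{33}-A_{33},B_{33}]\ge\delta$.

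The form is *decoupled* if all off-diagonal blocks vanish.

Requiring only that these singular values be positive gives the QPFF of [4, Def. 3.8].

### 3.2 Decoupling

Every QPFF can be decoupled by solving Sylvester equations [4, Prop. 3.10], but that result gives no bound on the solutions. We obtain one by first moving the diagonal blocks. The functional used below is related to the departure from normality; moving a matrix towards normality was suggested as a regularization in [3, Sec. 5].

Let $\mathbb D=\{|z|<4\}$. Integrals over planar sets are taken with respect to area.

**Lemma 3.2** (Resolvent bound). *Let $A\in\mathbb R^{n\times n}$, $\|A\|\le1$ and $0<\delta\le1$. There is a real $X$, diagonalizable over $\mathbb C$, with $\|X-A\|\le\delta$ and*
$$\int_{\mathbb D}|\operatorname{Im}z|\,\big|v^*(zI-X)^{-1}u\big|\le\frac C\delta\qquad\text{for all unit vectors }u,v\in\mathbb C^n.\tag{3.1}$$

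*Proof.* Put $\gamma=\delta/5$ and $f(X)=\sum_i|\lambda_i(X)|^2$. The function $f$ is continuous, and $f(X)\le\|X\|_F^2$ by Schur's inequality. Hence
$$\|X-A\|_F^2-\gamma^2f(X)$$
attains its minimum over real matrices. Let $X$ be a minimizer and put $\Delta=X-A$.

*Step 1: We test minimality in rank-one directions.* For real unit vectors $u,v$ let $\varphi(z)=v^\top(zI-X)^{-1}u$. For real $t$,
$$\det(zI-X-tuv^\top)=(1-t\varphi(z))\det(zI-X).$$
In polar coordinates one finds that
$$\frac2\pi\int_{|z|<\rho}\log|z-\lambda|-(2\rho^2\log\rho-\rho^2)$$
equals $|\lambda|^2$ for $|\lambda|\le\rho$, and equals $\rho^2(1+2\log(|\lambda|/\rho))\le|\lambda|^2$ otherwise. Sum this over the eigenvalues of the two matrices. For positive $\rho\ge\|X\|$ we obtain
$$\frac2\pi\int_{|z|<\rho}\log|1-t\varphi|\le f(X+tuv^\top)-f(X)\le\frac{2t\,u^\top\Delta v+t^2}{\gamma^2}.\tag{3.2}$$
Below we exchange integrals in $t$ and $z$. This is permitted because $\varphi$ is rational, so that the positive parts of the integrands are integrable.

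*Step 2: We show that $\|\Delta\|\le\delta$.* The mean of $\log|1-x|$ over any interval $[0,b]$ is at least $-2$. Since $|1-tw|\ge\big|1-t|w|\big|$, the same is true of $t\mapsto\log|1-tw|$ for every $w\in\mathbb C$.

Suppose $d=\|\Delta\|>0$. Choose $u,v$ with $u^\top\Delta v=-d$, take $\rho=1+d$, and average (3.2) over $t\in[0,3d/2]$. This gives
$$-4(1+d)^2\le-\frac{3d^2}{4\gamma^2}.$$
Thus $d\le\frac\delta2(1+d)$, and hence $d\le\delta$.

*Step 3: We show that $\int_{\mathbb D}|\operatorname{Im}\varphi|\le C/\gamma$ for all real unit vectors $u,v$.* Adding (3.2) for $t$ and $-t$ gives
$$\psi(t):=\int_{\mathbb D}\log|1-t^2\varphi^2|\le\pi t^2/\gamma^2.\tag{3.3}$$
For every $w\in\mathbb C$,
$$\int_0^1\log|1-x^2w^2|\,dx\ge\log(1+|w|^2)-C.$$
Indeed, it suffices to consider $w\ge0$, where the integral minus $\log(1+w^2)$ is continuous and tends to $-2$ at infinity. Averaging (3.3) over $[0,\gamma]$ therefore gives $\int_{\mathbb D}\log(1+\gamma^2|\varphi|^2)\le C$. Consequently $\psi(t)\le C(1+\log(t/\gamma))$ for $t\ge\gamma$. Together with (3.3), this yields
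$$\int_{t_0}^\infty\psi(t)\,\frac{dt}{t^2}\le\frac C\gamma\qquad\text{for all }t_0>0.\tag{3.4}$$

The identity $\int_0^\infty\log(1+t^2\zeta^2)\,t^{-2}dt=\pi\zeta$ holds for $\operatorname{Re}\zeta>0$. Taking real parts and boundary values gives
$$\int_0^\infty\log|1-t^2w^2|\,\frac{dt}{t^2}=\pi|\operatorname{Im}w|.$$
The same integral over $[t_0,\infty)$ is nonnegative. To see this, replace $w$ by $|w|$, which can only decrease it. For $w\ne0$ the new integrand has total integral zero and changes sign once, from negative to positive. Fatou's lemma and (3.4) now prove the claim.

*Step 4: Conclusion.* A multiple pole of $\varphi$ would make $|\operatorname{Im}\varphi|$ nonintegrable. So the resolvent has only simple poles, and $X$ is diagonalizable.

Let $\varphi_1(z)=v^\top(zI-X)^{-1}Xu=z\varphi(z)-v^\top u$. Then
$$(\operatorname{Im}z)\,\varphi=\operatorname{Im}\varphi_1-\bar z\operatorname{Im}\varphi.$$
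Since $\|Xu\|\le2$, Step 3 applies to both terms and gives (3.1) for real vectors. Complex vectors are split into real and imaginary parts. ∎

**Proposition 3.3** (Bounded solutions of the Sylvester equation). *Let $X$ and $\delta$ be as in Lemma 3.2, and let $(A_1,B_1)$ be any real pair with $\mu(A_1,B_1)\ge\delta$. For every real $G$ of matching size there are real $Y,F$ with*
$$YX-A_1Y-B_1F=G,\qquad\|Y\|+\|F\|\le C\delta^{-6}\|G\|.\tag{3.5}$$
*The same holds with $X^\top$ in place of $X$.*

*Proof.* Transposition preserves (3.1), so it suffices to treat $X$. We glue local right inverses by almost analytic cut-off functions, as in the functional calculus of Helffer and Sjöstrand [12].

Let $J=[I,0]$ and $M(z)=zJ-[A_1,B_1]$. For every $\zeta$ we have $\|M(\zeta)^+\|\le1/\delta$. Hence, for $|z-\zeta|\le\delta/2$, a right inverse of $M(z)$ is
$$\sum_{p\ge0}(\zeta-z)^pR_{\zeta,p},\qquad R_{\zeta,p}=M(\zeta)^+\big(JM(\zeta)^+\big)^p,\qquad\|R_{\zeta,p}\|\le\delta^{-p-1}.$$

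Fix a smooth $\theta$ with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\theta(x-j)=1$. Put $\theta_j(x)=\theta(4x/\delta-j)$. For $\zeta=\frac\delta4(j+ik)$ define
$$\chi_\zeta(x+iy)=\big(\theta_j(x)+iy\,\theta_j'(x)\big)\theta_k(y).$$
These functions sum to one, and $\chi_\zeta$ is supported in $|z-\zeta|\le\delta/2$. Moreover,
$$2\bar\partial\chi_\zeta=iy\,\theta_j''(x)\theta_k(y)+i\big(\theta_j(x)+iy\,\theta_j'(x)\big)\theta_k'(y).$$
As $\theta_k'(0)=0$ for every $k$, it follows that $|\bar\partial\chi_\zeta|\le C\delta^{-2}|y|$. Keep only the $O(\delta^{-2})$ functions whose support meets $|z|\le2$. Their supports lie in $\mathbb D$.

Let $g_{\zeta,p}(z)=(\zeta-z)^p\chi_\zeta(z)$, and define $g_{\zeta,p}(X)$ by diagonalizing $X$. The Cauchy–Pompeiu formula and (3.1) give
$$g_{\zeta,p}(X)=-\frac1\pi\int_{\mathbb D}\bar\partial g_{\zeta,p}(z)\,(zI-X)^{-1},\qquad\|g_{\zeta,p}(X)\|\le C\delta^{-3}(\delta/2)^p.$$
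Therefore
$$W=\sum_\zeta\sum_{p\ge0}R_{\zeta,p}\,G\,g_{\zeta,p}(X)$$
has norm at most $C\delta^{-6}\|G\|$. If $Xx=\lambda x$, then $M(\lambda)Wx=\sum_\zeta\chi_\zeta(\lambda)Gx=Gx$. The eigenvectors span, so $JWX-[A_1,B_1]W=G$. Take $\begin{bmatrix}Y\\F\end{bmatrix}=\operatorname{Re}W$. ∎

Equation (3.5) says that the state transformation $\begin{bmatrix}I&Y\\0&I\end{bmatrix}$ and the feedback $[0,F]$ remove the block $G$ from the pair $\left(\begin{bmatrix}A_1&G\\0&X\end{bmatrix},\begin{bmatrix}B_1\\0\end{bmatrix}\right)$.

### 3.3 Quasi P-feedback form (QPFF)

For the algorithmic statement below we work in exact arithmetic. The operations counted are arithmetic operations, roots, comparisons, Gaussian samples, singular value decompositions and ordered real Schur decompositions.

**Theorem 3.4** (Well-conditioned QPFF). *There is an absolute constant $a$ with the following property. Let $[E,A,B]\in\Sigma_{\ell,n,m}$, $\|[E,A,B]\|\le1$ and $0<\varepsilon\le1/2$. Then there is $[\tilde E,\tilde A,\tilde B]\in\Sigma_{\ell,n,m}$ within distance $\varepsilon$ such that:*

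*(a) $\ker\tilde E=\ker E$, and the two augmented pencils have the same rank over $\mathbb R(s)$;*

*(b) a P-feedback transformation of cost at most $\varepsilon^{-a}$ takes $[\tilde E,\tilde A,\tilde B]$ to decoupled QPFF with margin $\varepsilon^a$;*

*(c) both augmented Wong sequences of $[\tilde E,\tilde A,\tilde B]$ are constant for $i\ge\varepsilon^{-a}$.*

*If "decoupled" is omitted in (b), a randomized algorithm finds such a system and transformation with probability at least $1/2$. Its expected number of operations is polynomial in $\ell+n+m$.*

*Proof.* Call a number or a matrix *moderate* if its norm is at most $\varepsilon^{-C}$. It suffices to achieve distance $C\varepsilon$.

Write $\mathcal E=[E,0]$ and $\mathcal A=[A,B]$. We multiply the pencil $s\mathcal E-\mathcal A$ by a bounded number of moderate matrices with moderate inverses. If $S_0,T_0$ are the left and right factors accumulated at some stage, the *tolerance* at that stage is
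$$\eta=\frac{\varepsilon}{1+\|S_0^{-1}\|\,\|T_0^{-1}\|}.$$
Its inverse is moderate. Changing the constant coefficient of the current pencil by $O(\eta)$ amounts to changing $\mathcal A$ by $O(\varepsilon)$. We make a bounded number of such changes.

*Step 1: We pass to a state space pencil.* Let $\mathcal X$ be the limit of the second Wong sequence of $s\mathcal E-\mathcal A$, and let $\mathcal Z=\mathcal A\mathcal X$. Then $\mathcal E^{-1}\mathcal Z=\mathcal X$. In orthonormal bases adapted to $\mathcal X$ and $\mathcal Z$, the pencil is
$$\begin{bmatrix}s\mathcal E_1-\mathcal A_1&s\mathcal E_{12}-\mathcal A_{12}\\0&s\mathcal E_2-\mathcal A_2\end{bmatrix},$$
with $\mathcal A_1$ surjective and $\mathcal E_2$ injective. Its nullity over $\mathbb R(s)$ is therefore $q=\dim\mathcal X-\dim\mathcal Z$.

Raise to $\varepsilon$ all singular values of $\mathcal E_1$ and $\mathcal E_2$ that lie in $(0,\varepsilon)$. This preserves $\ker\mathcal E=\ker\mathcal E_1\times\{0\}$. In the original coordinates the new leading coefficient thus has the form $[\tilde E,0]$ with $\ker\tilde E=\ker E$. It will not be perturbed again.

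The block of $\mathcal A_1$ from $\ker\mathcal E_1$ to $(\operatorname{im}\mathcal E_1)^\perp$ has size $d\times(d+q)$ for some $d$. Raise to $\varepsilon$ those of its $d$ singular values that are smaller than $\varepsilon$. Moderate changes of basis now give
$$\begin{bmatrix}sI-*&*&*&s*-*\\ *&0&-I_d&s*-*\\0&0&0&sI-*\\0&0&0&*\end{bmatrix},$$
where stars denote moderate constant matrices. Use the third block row to remove the terms in $s$ above its last entry. Then use $-I_d$ to clear its own row and column. After a permutation we obtain
$$\operatorname{diag}\left(\begin{bmatrix}sI-\hat A&-\hat B\\-\hat C&0\end{bmatrix},\,-I_d\right),\tag{3.6}$$
where
$$\hat A=\begin{bmatrix}A'&*\\0&A''\end{bmatrix},\qquad\hat B=\begin{bmatrix}B'\\0\end{bmatrix},\qquad\hat C=[0,\,C''].$$
Here $B'$ has $q$ columns. Let $p$ be the number of rows of $C''$.

*Step 2: We create the margins.* Divide $(A',B')$ and $(A''^\top,C''^\top)$ by a moderate bound for their norms, and apply Proposition 2.4 within the current tolerance. After orthogonal changes of basis, (3.6) holds with
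$$\hat A=\begin{bmatrix}A_1&G_{12}&G_{13}\\0&A_2&G_{23}\\0&0&A_3\end{bmatrix},\qquad\hat B=\begin{bmatrix}B_1\\0\\0\end{bmatrix},\qquad\hat C=[0,\,0,\,C_3].$$
The block $A_2$ collects the two remainders. The orders $r_i$ of the blocks $A_i$ satisfy $r_1\le kq$ and $r_3\le kp$ for a moderate integer $k$. Also
$$\mu(A_1,B_1)\ge\delta,\qquad\mu(A_3^\top,C_3^\top)\ge\delta,$$
where $1/\delta$ is moderate and we may assume $\delta\le\eta$.

*Step 3: We decouple.* After the same kind of scaling, apply Lemma 3.2 to $A_2$ and $A_3$, changing each by at most $\delta/2$. Both margins remain at least $\delta/2$. Now use Proposition 3.3 three times.

- Remove $G_{12}$ by a state transformation and feedback, using $(A_1,B_1)$ and $A_2$. This changes $G_{13}$ by a moderate amount.
- Remove $G_{23}$ by a state transformation and output injection, using $(A_3^\top,C_3^\top)$ and $A_2^\top$.
- Remove $G_{13}$ by a state transformation and feedback, using $(A_1,B_1)$ and $A_3$.

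Feedback and output injection are constant column and row operations on (3.6). All these transformations and their inverses are moderate, and none changes $\hat B$, $\hat C$ or the diagonal blocks.

*Step 4: We align the input space with the blocks.* The kernel of the leading coefficient of (3.6) is $K_1\oplus K_3$. Here $K_1\cong\mathbb R^q$ belongs to the columns of $\hat B$, and $K_3\cong\mathbb R^d$ to those of $I_d$. This kernel contains $T_0^{-1}\mathcal U$.

Take a singular value decomposition of the projection from $T_0^{-1}\mathcal U$ to $K_3$. It gives an orthonormal basis $x_i+y_i$ of $T_0^{-1}\mathcal U$ in which the $y_i\in K_3$, and hence also the $x_i\in K_1$, are mutually orthogonal. With $\eta$ the current tolerance, put
$$U_1=\operatorname{span}\{x_i:\|y_i\|<\eta\},\qquad U_3=\operatorname{span}\{y_i:\|y_i\|\ge\eta\}.$$
Define $H_1x_i=y_i$ on $U_1$ and $H_3y_i=x_i$ on $U_3$, and extend each map by zero on the orthogonal complement. Then $\|H_1\|\le2\eta$, $\|H_3\|\le1/\eta$, $H_1^2=H_3^2=0$, and
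$$(I+H_1)(I+H_3)(U_1\oplus U_3)=T_0^{-1}\mathcal U.$$

Multiply (3.6) from the right by $I+H_1$. This alters only the constant coefficient, by at most $2\eta$, and we undo the alteration by a perturbation. Next multiply by $I+H_3$. This creates the constant block $-B_1H_3$ above $-I_d$, which a moderate row operation removes. The pencil is again (3.6), and the accumulated right factor now maps $U_1\oplus U_3$ onto $\mathcal U$.

*Step 5: We prove (a) and (b).* Let $\tau$ be the smaller of $\delta/4$ and the new tolerance. Raise to $\tau$ all singular values of $B_1|_{U_1}$ that are smaller than $\tau$. Then change $(A_1,B_1)$ and $(A_3^\top,C_3^\top)$ by at most $\tau/2$ so that
$$\operatorname{rk}[B_1,\dots,A_1^{k-1}B_1]=r_1,\qquad\bigcap_{j<k}\ker C_3A_3^j=\{0\}.\tag{3.7}$$
Almost every change does this. The conditions are Zariski open, and chains of integrators satisfy them because $r_1\le kq$ and $r_3\le kp$. Both margins and the nonzero singular values of $B_1|_{U_1}$ are now at least $\tau/2$.

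Put $U_2=U_1\cap\ker B_1$, and let $\ominus$ denote orthogonal difference. In orthonormal bases, order the columns as three state blocks
$$\mathbb R^{r_1}\oplus(K_1\ominus U_1),\qquad\mathbb R^{r_2},\qquad\mathbb R^{r_3}\oplus(K_3\ominus U_3),$$
followed by the three input blocks $U_1\ominus U_2$, $U_2$, $U_3$. Group the rows into blocks of sizes $r_1$, $r_2$ and $r_3+p+d$. The total right factor maps $\mathcal U$ onto itself. We have therefore applied a P-feedback transformation of moderate cost to a system $[\tilde E,\tilde A,\tilde B]$ within $C\varepsilon$ of $[E,A,B]$.

The result is block diagonal, with $E_{11}=[I,0]$, $E_{22}=I$ and $B_{11}=B_1|_{U_1\ominus U_2}$. The matrices depending on $\lambda$ in Definition 3.1 are
$$[\lambda I-A_1,\,B_1]\qquad\text{and}\qquad\operatorname{diag}\left(\begin{bmatrix}\lambda I-A_3\\-C_3\end{bmatrix},\,I_d\right),$$
up to orthogonal column transformations and, for the first, deletion of zero columns. This proves (b) with margin $\tau/2$. The nullity over $\mathbb R(s)$ is still $q$, which completes (a).

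*Step 6: We prove (c).* Since $\hat C\hat A^j\hat B=0$ for all $j$, the $i$-th Wong spaces of the first summand of (3.6), for $i\ge1$, are
$$\Big(\bigcap_{j<i}\ker\hat C\hat A^j\Big)\times\mathbb R^q\qquad\text{and}\qquad\Big(\sum_{j<i-1}\operatorname{im}\hat A^j\hat B\Big)\times\mathbb R^q.$$
By (3.7) they are constant for $i\ge k+1$. Those of $-I_d$ are constant for $i\ge1$. Hence the Wong sequences $\mathbf V^i,\mathbf W^i$ of the augmented pencil of $[\tilde E,\tilde A,\tilde B]$ are constant for $i\ge k+1$. With $P=[I_n,0]$, induction on Definition 2.1 gives
$$\mathcal V^i=P\mathbf V^i,\qquad\mathcal W^{i-1}\subseteq P\mathbf W^i\subseteq\mathcal W^i.$$
This proves (c).

*Step 7: The algorithm.* If Step 3 is omitted, Steps 4–6 apply unchanged and yield a triangular QPFF. Each of the two uses of Proposition 2.4 needs logarithmically many reduction steps. A reduction step has polynomial cost, succeeds with probability at least $1/2$, and can be repeated until its conclusion is verified. Each use of Lemma 2.3 requires only the sampling of $\Gamma_1,\Gamma_2$ and the formation of $[\tilde A,\tilde B]$, and fails with probability at most $1/4$. A small random change gives (3.7) almost surely. All other steps consist of eliminations and singular value decompositions. ∎

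For $m=0$ the theorem gives a well-conditioned quasi-Kronecker form of a pencil near any given real pencil.

**Remark 3.5** (What the perturbation changes). The block sizes cannot be preserved in general. A controllable single-input system with invertible $E$ needs $n$ Wong steps, so (c) forces a loss of controllability when $n$ is large. Likewise, a single nilpotent block of order $n$ needs $n$ steps and cannot survive. Our construction makes every infinite elementary divisor of the augmented pencil linear, even if it was short to begin with.

For large sparse explicit systems with few inputs, both the perturbation and the transformation can be stored as corrections of low rank.

**Corollary 3.6** (Corrections of low rank). *Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $\|[A,B]\|\le1$ and $0<\varepsilon\le1/2$. There are a real $[\tilde A,\tilde B]$ within $\varepsilon$ of $[A,B]$ and real $T,F$ with $\|T^{\pm1}\|,\|F\|\le\varepsilon^{-C}$ such that*
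$$T^{-1}(\tilde AT+\tilde BF)=\operatorname{diag}(A_1,A_2),\qquad T^{-1}\tilde B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad\mu(A_1,B_1)\ge\varepsilon^C.$$
*The order $r$ of $A_1$ is at most $C\varepsilon^{-30}m$, and $\operatorname{rk}(\tilde A-A)\le4r$, $\operatorname{rk}(T-I)\le2r$.*

*Proof.* Apply Proposition 2.4, and then Lemma 3.2 and Proposition 3.3 to the lower diagonal block, with a total change of at most $\varepsilon/2$. The matrix $U$ can be taken to be a product of $r$ Householder reflections. With $T=U\begin{bmatrix}I&Y\\0&I\end{bmatrix}$ we obtain a pair $[A+\Delta,\tilde B]$ satisfying every assertion except the bound on the rank of $\Delta$.

Let $Q=T\operatorname{diag}(I_r,0)T^{-1}$, and let $\Pi$ be the orthogonal projection onto $\ker Q\cap(\operatorname{im}Q)^\perp$. This space has codimension at most $2r$. Put $\tilde A=A+\Delta-\Pi\Delta\Pi$. Since $Q\Pi=\Pi Q=0$, the last term alters only $A_2$. Finally, $\Delta-\Pi\Delta\Pi$ has rank at most $4r$. ∎

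### 3.4 P-feedback form (PFF)

The PFF of a controllable system in $\Sigma_{k,k,1}$ with invertible $E$ is the chain of integrators $[I_k,N^\top,e_k]$, where $N$ is the lower shift [4, Def. 3.4 and Prop. 3.5].

**Theorem 3.7** (Exponential cost of the PFF). *Let $0<\varepsilon\le1/200$ and $k=\lfloor(6\varepsilon)^{-2}\rfloor$. There is a system in $\Sigma_{k,k,1}$ of norm at most one such that, for every system within distance $\varepsilon$ of it:*

*(a) the sequence $\mathcal W^i$ increases strictly up to $i=k$;*

*(b) every P-feedback transformation to PFF has cost at least $e^{k/40}$.*

*In particular, the exponent in Theorem 3.4(c) cannot be smaller than $2$.*

*Proof.* Let $A_0e_j=\sqrt{1-j/k}\;e_{j+1}$ for $j<k$, let $A_0e_k=0$, and take the system $\frac12[I,A_0,e_1]$.

*Step 1: We prove (a).* We have $A_0A_0^\top+e_1e_1^\top-A_0^\top A_0=I/k$. Hence
$$(\lambda I-A_0)(\lambda I-A_0)^*+e_1e_1^\top=(\lambda I-A_0)^*(\lambda I-A_0)+I/k,$$
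and so $\mu(A_0,e_1)\ge k^{-1/2}\ge6\varepsilon$. If $[\tilde E,\tilde A,\tilde b]$ is within $\varepsilon$ of our system, then $[A,b]=\tilde E^{-1}[\tilde A,\tilde b]$ is within $4\varepsilon/(1-2\varepsilon)\le5\varepsilon$ of $[A_0,e_1]$. It is therefore controllable, which proves (a).

*Step 2: We prove (b).* Let $D=|\det[b,Ab,\dots,A^{k-1}b]|$, and orthonormalize these columns. In the resulting basis $[b,A]$ is upper triangular, with diagonal entries $h_1,\dots,h_k$, and $D=\prod_{j=1}^k|h_1\cdots h_j|$.

The product $h_1\cdots h_j$ is a minor of $[b,A]$, so its modulus is at most the product of the $j$ largest singular values. Thus
$$|h_1\cdots h_j|\le\prod_{i=0}^{j-1}\Big(\sqrt{1-i/k}+5\varepsilon\Big)\le\exp\Big(5\varepsilon j-\frac{j(j-1)}{4k}\Big).$$
It follows that $\log D\le5\varepsilon k^2-(k^2-1)/12\le-k^2/20$.

Feedback does not change $D$, and $D=1$ for the PFF. A transformation to PFF of cost $\kappa$ therefore gives $D=|\det T|\,|V|^{-k}\ge\kappa^{-2k}$. Hence $\kappa\ge e^{k/40}$. ∎

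## 4 PD-feedback forms

A PD-feedback transformation maps $[E,A,B]$ to $[S(ET+BF_D),\,S(AT+BF_P),\,SBV]$. Its cost is defined as before, with both $F_P$ and $F_D$ included. Theorem 3.4 carries over to the quasi PD-feedback form of [4, Def. 4.9].

**Corollary 4.1** (Well-conditioned quasi PD-feedback form). *The system $[\tilde E,\tilde A,\tilde B]$ of Theorem 3.4 is taken by a PD-feedback transformation of cost at most $\varepsilon^{-C}$ to*
$$\left[\begin{bmatrix}\operatorname{diag}(E_1,E_2,E_3)\\0\end{bmatrix},\begin{bmatrix}\operatorname{diag}(A_1,A_2,A_3)\\0\end{bmatrix},\begin{bmatrix}0&0\\0&B_0\end{bmatrix}\right].$$
*Here $E_2$ and $B_0$ are invertible, $E_1$ and $\lambda E_1-A_1$ have full row rank, and $\lambda E_3-A_3$ has full column rank, for all $\lambda\in\mathbb C$. The smallest singular value of each of these matrices is at least $\varepsilon^a$.*

*Proof.* Start from the decoupled QPFF. Split the first and third block rows orthogonally along $\operatorname{im}B_{11}$ and $\operatorname{im}B_{33}$. Move the rows belonging to these images to the bottom, and move the zero input columns to the front. This produces $B_0$, with $\|B_0^{-1}\|\le\varepsilon^{-a}$. Feedback matrices of norm at most $\varepsilon^{-C}$ then clear the bottom rows of the other two coefficients.

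For $y\perp\operatorname{im}B_{11}$, condition 1 of Definition 3.1 bounds $\|y^*E_{11}\|$ and $\|y^*(\lambda E_{11}-A_{11})\|$ below by $\varepsilon^a\|y\|$. For given $x$, choose $u$ so that $(\lambda E_{33}-A_{33})x+B_{33}u$ is orthogonal to $\operatorname{im}B_{33}$. Condition 3 then gives $\|(\lambda E_3-A_3)x\|\ge\varepsilon^a\|x\|$. ∎

## 5 Conclusion

After a relative change $\varepsilon$ of the data, every real differential-algebraic control system has decoupled quasi P- and PD-feedback forms whose conditioning is polynomial in $1/\varepsilon$, whatever its size. The canonical P-feedback form can remain exponentially ill conditioned throughout such a neighbourhood.

The exponent $a$ obtained here is large, and we have not determined its best value. We also give no rounding error analysis of the algorithm, and no efficient method for the minimization used in the decoupling step.

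## Appendix A: Gaussian estimates

These estimates are variants of known ones. Regularization of determinants by Gaussian noise is studied in [17]. The proof of Lemma A.3 follows [5, 16], and part (a) is essentially [5, Prop. 3.1]. In Section 2 we also used the standard bound $\mathbb E\|G\|\le\sqrt r+\sqrt N$ for a real standard Gaussian $r\times N$ matrix.

**Lemma A.1.** *Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$, let $b\in\mathbb C^N$, and let $\mathcal L\subseteq\mathbb C^N$ be a subspace of codimension at least $j\ge1$. Then*
$$\mathbb E\operatorname{dist}(b+g,\mathcal L)^{-\beta}\le(C/\sqrt j)^\beta\qquad\text{for }0<\beta\le3j/4.$$
*With $g+ig'$ in place of $g$, the same holds for $0<\beta\le3j/2$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal L^\perp$. Its restriction to $\mathbb R^N$ has the real Gram matrix $(P+\overline P)/2\ge P/2$, and so has $j$ singular values of size at least $2^{-1/2}$. The distance is therefore at least $2^{-1/2}\|b'+g_j\|$, with $b'$ fixed and $g_j$ standard Gaussian in $\mathbb R^j$.

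Shifting a centred ball does not increase its Gaussian measure. Hence
$$\mathbb E\|b'+g_j\|^{-\beta}\le\mathbb E\|g_j\|^{-\beta}=2^{-\beta/2}\,\frac{\Gamma((j-\beta)/2)}{\Gamma(j/2)}.$$
Stirling's formula gives the claim for $\beta=3j/4$, and Hölder's inequality gives it for smaller $\beta$. For $g+ig'$ the same argument applies in $2j$ real dimensions. ∎

**Lemma A.2.** *Let $M=M_0+hG/\sqrt n$, where $M_0\in\mathbb C^{n\times n}$, $h>0$ and $G$ is real standard Gaussian. For $1\le d\le n$, the product $\pi_d(M)$ of the $d$ smallest singular values satisfies*
$$\mathbb E\,\pi_d(M)^{-1/2}\le\big(C(n/d)^{5/4}h^{-1/2}\big)^d.$$

*Proof.* For a set $I$ of $d$ indices, let $v_I$ be the volume spanned by the columns outside $I$. By the Cauchy–Binet formula, the product of the $n-d$ largest singular values is at most $(\sum_Iv_I^2)^{1/2}$. Thus
$$\pi_d(M)^{-1/2}\le\sum_I\big(v_I/|\det M|\big)^{1/2}.$$

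Add the columns in $I$ one at a time. This expresses $|\det M|/v_I$ as a product of $d$ distances, each from a new column to the span of the columns already present. These spans have codimensions at least $d,d-1,\dots,1$. Successive conditioning and Lemma A.1 bound the expectation of each summand by $(C\sqrt n/h)^{d/2}(d!)^{-1/4}$. Now use $d!\ge(d/e)^d$ and $\binom nd\le(en/d)^d$. ∎

**Lemma A.3.** *Let $k\ge1$, $1\le r\le kq$, $N=r+q$ and $\eta,x>0$. Let $M=M_0+\eta G/\sqrt N$ have size $r\times N$.*

*(a) If $M_0$ is real and $G$ is real standard Gaussian, then $\mathbb P(\sigma_r(M)\le x)\le(Ckx/\eta)^{3/2}$.*

*(b) If $M_0$ is complex and $G$ has independent standard Gaussian real and imaginary parts, then $\mathbb P(\sigma_r(M)\le x)\le(Ckx/\eta)^3$.*

*Proof.* Work over $\mathbb R$ with $\beta=\frac34(q+1)$ in case (a), and over $\mathbb C$ with $\beta=\frac32(q+1)$ in case (b). The number $\|M^+e_r\|^{-1}$ is the distance from the last row to the span of the others, which has codimension at least $q+1$. Lemma A.1 and rotation invariance give
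$$\mathbb E\|M^+v\|^\beta\le\Big(\frac{C\sqrt N}{\eta\sqrt q}\Big)^\beta\qquad\text{for every fixed unit vector }v.$$

Let $g$ be an independent standard Gaussian vector of length $r$, and let $y$ be a top right singular vector of $M^+$. Then $\|M^+g\|\ge\|M^+\|\,|y^*g|$. Conditionally on $M$, the Gaussian moments satisfy
$$\mathbb E|y^*g|^\beta\ge(c\sqrt q)^\beta,\qquad\mathbb E\|g\|^\beta\le(C\sqrt N)^\beta.$$
Consequently
$$\big(\mathbb E\|M^+\|^\beta\big)^{1/\beta}\le\frac{CN}{\eta q}\le\frac{Ck}{\eta}.$$
Since $\beta\ge3/2$ in case (a) and $\beta\ge3$ in case (b), Hölder's and Markov's inequalities complete the proof. ∎
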